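\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}

\title{A Second Curse of Dimensionality:\\ The Worst-Case Performance of Graph-Based Two-Sample Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax $L^2$ separation rate for comparing two $s$-H\"older densities on $[0,1]^d$ from $N$ observations is $N^{-2s/(4s+d)}$. Arias-Castro, Pelletier and Saligrama, who derived it, left open whether the classical nearest-neighbor, minimum spanning tree and cross-match tests attain it. We show that they do not. We take two samples of equal size, a fixed dimension $d\ge2$, a H\"older ball of large enough radius, and calibration by permutation. For $0<s\le2$, all three tests have separation rate exactly $(K/N)^{2s/(4s+4d)}$, where $K=o(N)$ is the number of neighbors ($K=1$ for the tree and the matching). At best, then, they perform as an optimal test would in dimension $4d$. The lower bound holds for every $s>0$. The loss comes from regions of low density. For densities bounded away from zero and $d\ge3$, the nearest-neighbor and tree tests have rate $(NK)^{-1/4}\vee(K/N)^{s/d}$ for every $s>0$, so the former can be tuned to be minimax if and only if $s\ge d/4$. Without such a bound, smoothness is no remedy: for all large $d$, these two tests are powerless against certain polynomial densities of bounded degree at distance at least $N^{-C/d}$, with $C$ universal.
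\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$ be independent samples from unknown densities $f$ and $g$ on $[0,1]^d$, and let $N=2m$. A classical way to test whether $f=g$ is to join nearby points of the pooled sample by edges, and to reject when few edges run between the two samples. The standard choices are the minimum spanning tree \cite{FR}, the $K$-nearest-neighbor graph \cite{Schilling,Henze}, and the minimum-length matching \cite{Rosenbaum}. These tests need no bandwidth and are consistent against every fixed alternative.

How far apart must $f$ and $g$ be before such a test is sure to notice? Arias-Castro, Pelletier and Saligrama \cite{APS}, extending work of Ingster \cite{Ingster}, supplied the benchmark. Over densities with H\"older smoothness $s$, the best possible separation in $L^2$ is of order
\begin{equation}\label{minimax}
N^{-2s/(4s+d)},
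\end{equation}
and a chi-squared test achieves it. The graph-based tests were a main motivation for their study, but they recorded the minimax performance of these tests as unknown. That is the subject of this paper.

\subsection{The literature}

\subsubsection{Tests known to be minimax}
The chi-squared test remains optimal when calibrated by permutation \cite{KBW}. Kernel tests with a suitable bandwidth attain \eqref{minimax} over Sobolev balls \cite{LY,Schrab}. We know of no corresponding result, positive or negative, for the three graph-based tests.

\subsubsection{The power of graph-based tests}
Consistency is proved in \cite{Schilling,Henze,HP,AP}. The closest work on rates concerns local alternatives in a regular parametric family. Bhattacharya showed that these tests have zero Pitman efficiency \cite{B19}. He also showed that, for fixed $K$, the nearest-neighbor test has detection threshold $N^{-1/4}$ when $d\le8$, while for $d\ge9$ a bias linear in the perturbation makes the threshold depend on the direction \cite{B20}. Kanekar \cite{Kanekar} extended this analysis to $K=o(N^{1/4})$, and argued for larger $K$ and for two-sided rejection. Chen and Friedman \cite{CF} had observed that edge counts can have poor power against scale alternatives in high dimension.

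\subsubsection{Estimation of functionals}
Upper bounds on the error of the tree statistic as an estimator of a divergence appear in \cite{Sekeh}. Low-density regions are known to govern the estimation of entropy, for which the rate over H\"older balls is $N^{-s/(s+d)}+N^{-1/2}$ up to logarithms \cite{HJWW}. For $s\le2$, nearest neighbors attain that rate \cite{JGH}. The same critical density level, $N^{-s/(s+d)}$, appears below. In testing, however, the difficulty belongs to the method and not to the problem.

\subsection{A second curse of dimensionality}

The chi-squared statistic is itself an edge count, for the graph that joins points in the same bin. What distinguishes the three classical graphs is that every point gets about the same number of edges, however low the density is around it. Where the density is of order $\lambda=(K/N)^{s/(s+d)}$, smoothness allows $f$ and $g$ to trade places within the length of a single edge.

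One might expect such a region to be merely uninformative. We show that it can count as evidence \emph{for} the null hypothesis. Take three tiny clumps in a row, the outer two carrying only $X$'s and the middle one only $Y$'s, with masses in the ratio $1:2:1$. The surrounding density can be arranged so that the graph joins points in equal or adjacent clumps, but tends not to join the two outer clumps. There is then an excess of edges between the samples, in essence because
\[
\begin{pmatrix}1&-2&1\end{pmatrix}
\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}
\begin{pmatrix}1\\-2\\1\end{pmatrix}<0 .
\]
Many copies of this configuration, of total mass $\lambda$, hide a difference of order $\sqrt\lambda$ elsewhere. This bias is quadratic in $f-g$, and an analysis along a fixed direction does not reveal it.

\subsection{Our contribution}

Throughout, the samples have equal size, $d\ge2$ is fixed, and $K=o(N)$.
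\begin{itemize}
\item \emph{The rate over H\"older balls.} For $s\le2$ and a large enough radius, all three tests have rate $(K/N)^{2s/(4s+4d)}$. This is a lower bound for every $s$, so none of them is minimax (Theorem~\ref{thm:main}). For $s\le2$, two-sided rejection does not help the tree test or the nearest-neighbor test with fixed $K$ (Proposition~\ref{prp:two}).
\item \emph{Densities bounded away from zero.} For $d\ge3$ and every $s$, we find the rate of the nearest-neighbor and tree tests. The former can be made minimax exactly when $s\ge d/4$ (Theorem~\ref{thm:pos} and Corollary~\ref{cor:pos}).
\item \emph{Higher smoothness.} For large $d$, these two tests fail at distance $N^{-C/d}$ even against polynomials of bounded degree in one coordinate (Theorem~\ref{thm:poly}).
\end{itemize}

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\vee$ and $\wedge$ for maximum and minimum, and $a\asymp b$ when $a/b$ is bounded away from $0$ and $\infty$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $K$. Limits are taken as $N\to\infty$ unless stated otherwise.

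\section{The tests and their separation rates}

Let $Z_1,\dots,Z_N$ be the pooled sample in random order. Put $\sigma_i=1$ if $Z_i$ is an $X$ and $\sigma_i=-1$ otherwise. We consider three Euclidean graphs on these points:
\begin{itemize}
\item the \emph{nearest-neighbor graph}, with a directed edge from each point to each of its $K$ nearest neighbors, where $K=K_N\ge1$ is deterministic and $K=o(N)$;
\item the \emph{tree}, meaning the minimum spanning tree;
\item the \emph{matching}, meaning the perfect matching of minimum total length.
\end{itemize}
For the last two we set $K=1$. Any ties are broken without looking at the labels. Let $A_{ij}\in\{0,1,2\}$ be the number of edges joining $Z_i$ and $Z_j$, and define
\begin{equation}\label{T}
T=\sum_{i<j}A_{ij}\sigma_i\sigma_j,\qquad \varsigma^2=\sum_{i<j}A_{ij}^2 .
\end{equation}
Thus $T$ is the number of edges minus twice the number of edges between the samples. Fix $\alpha\in(0,1)$. The \emph{test} rejects when at most a fraction $\alpha$ of the permutations of the labels give a value at least $T$. It has level $\alpha$.

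For a class $\cF$ of densities, the worst-case power is
\[
\pi_N(\eps;\cF)=\inf\big\{\P_{f,g}(\text{reject}):f,g\in\cF,\ \|f-g\|_2\ge\eps\big\},
\]
with $\inf\emptyset=1$. We say that the test has \emph{separation rate} $\rho_N$ over $\cF$ if $\pi_N(\eps_N;\cF)\to1$ whenever $\eps_N/\rho_N\to\infty$, and $\limsup\pi_N(\eps_N;\cF)\le\alpha$ whenever $\eps_N/\rho_N\to0$.

We use the smoothness classes of \cite{APS}. Let $q$ be the largest integer strictly below $s$. Then $\cF_s(L)$ consists of the densities on $[0,1]^d$ whose partial derivatives of orders $0,\dots,q$ are bounded by $L$, and whose partial derivatives of order $q$ are $(s-q)$-H\"older with constant $L$.

\section{H\"older densities}

\begin{thm}\label{thm:main}
Let $d\ge2$, and consider any of the three tests.
\begin{enumerate}
\item[(a)] If $0<s\le2$ and $\eps_N/(K/N)^{s/(2s+2d)}\to\infty$, then $\pi_N(\eps_N;\cF_s(L))\to1$ for every $L$.
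\item[(b)] For every $s>0$ there is $L_0=L_0(s,d)$ such that, for $L\ge L_0$,
\[
\limsup\pi_N(\eps_N;\cF_s(L))\le\alpha\quad\text{if}\quad
\eps_N=o\big((K/N)^{s/(2s+2d)}\vee(NK)^{-1/4}\big).
\]
\end{enumerate}
In particular, for $0<s\le2$ and $L\ge L_0$, the separation rate is $(K/N)^{2s/(4s+4d)}$.
\end{thm}

For $s\le2$ and fixed $K$, detecting all differences of size $\eps$ therefore takes of order $\eps^{-2-2d/s}$ observations, whereas $\eps^{-2-d/(2s)}$ suffice for an optimal test. Letting $K$ grow only makes the rate worse.

\begin{rem}[Other distances]
The proof of (a) uses only a lower bound on $\int(f-g)^2/(f+g)$. Under the alternatives built for (b), the means of the first coordinate differ by at least $c\eps_N$. Hence the theorem is unchanged if $L^2$ is replaced by total variation or Hellinger distance. When $\sqrt N\eps_N\to\infty$, these alternatives would be detected by a comparison of sample means.
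\end{rem}

Since the bias described in the introduction pushes $T$ downward, one may try rejecting for large $|T|$. But the bias can be made to cancel the signal.

\begin{prp}\label{prp:two}
Let $d\ge2$, $0<s\le2$ and $L\ge L_0$. For the tree, and for the nearest-neighbor graph with fixed $K$, there are $f_N,g_N\in\cF_s(L)$ with $\|f_N-g_N\|_2\ge cN^{-s/(2s+2d)}$ under which $T/\varsigma$ converges in law to $\cN(0,1)$, as it does under the null hypothesis.
\end{prp}

\section{Densities bounded away from zero}

For $0<b<1<L$, let $\cF_s(L,b)=\{f\in\cF_s(L):f\ge b\}$. The minimax rate over this class is still \eqref{minimax}, since the lower bound in \cite{APS} uses small perturbations of the uniform density.

\begin{thm}\label{thm:pos}
Let $d\ge2$, $s>0$, and $\rho_N=(NK)^{-1/4}\vee(K/N)^{s/d}$.
\begin{enumerate}
\item[(a)] For all three tests, $\pi_N(\eps_N;\cF_s(L,b))\to1$ if $\eps_N/\rho_N\to\infty$.
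\item[(b)] If $d\ge3$, the nearest-neighbor and tree tests have separation rate $\rho_N$ over $\cF_s(L,b)$. If $\rho_N=O((NK)^{-1/4})$, this holds for all three tests and all $d\ge2$.
\end{enumerate}
\end{thm}

Minimizing over $K\ge1$ gives the following.

\begin{cor}\label{cor:pos}
Let $d\ge3$. Over $\cF_s(L,b)$, the nearest-neighbor test attains \eqref{minimax} for some $K=o(N)$ if and only if $s\ge d/4$, in which case one takes $K\asymp N^{(4s-d)/(4s+d)}$. The tree test attains \eqref{minimax} if and only if $s=d/4$.
\end{cor}

\section{Higher smoothness}

Theorem~\ref{thm:pos} shows that nearest neighbors can exploit any degree of smoothness when the densities are bounded below. This is no longer so when they may approach zero.

\begin{thm}\label{thm:poly}
There are universal constants $k$, $d_0$ and $L_1$ with the following property. Let $d\ge d_0$, and consider the nearest-neighbor test or the tree test. For large $N$ there are densities $f_N,g_N$ that are polynomials of degree at most $k+1$ in the first coordinate, belong to $\cF_s(L_1)$ for every $s>0$, and satisfy
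\[
\|f_N-g_N\|_2\ge(K/N)^{k/d},\qquad \P_{f_N,g_N}(\text{reject})\to0 .
\]
\end{thm}

Take $K$ fixed, $d\ge d_0$, $L\ge L_1$ and any $s\ge2$. By Theorem~\ref{thm:poly}, and by Theorem~\ref{thm:main}(a) with $s=2$, the separation these two tests need lies between $N^{-k/d}$ and $N^{-1/(d+2)}$. Their exponent thus stays of order $1/d$ as $s\to\infty$, while the minimax exponent tends to $1/2$. In particular, the bound in Theorem~\ref{thm:main}(b) is not sharp for all $s$ and $d$.

\begin{rem}[What is not determined]
In general we do not find the exact exponent over $\cF_s(L)$ for $s>2$. We do not know whether Theorem~\ref{thm:poly}, or the lower bound $(K/N)^{s/d}$ of Theorem~\ref{thm:pos}, holds for the matching.
\end{rem}

\section{Proofs}

The densities $f,g$ may depend on $N$. Statements about $\pi_N$ follow by considering sequences of alternatives, and we pass to subsequences freely. Write
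\[
t=\frac KN,\qquad \lambda=t^{s/(s+d)},\qquad h=\frac{f+g}2,\qquad r=\frac{f-g}{f+g},\qquad D=\int r^2h,
\]
with $0/0=0$. Conversely, a density $h$ and a function $|r|\le1$ with $\int rh=0$ define densities $f=(1+r)h$ and $g=(1-r)h$. On $\cF_s(L)$ we have $D\ge\|f-g\|_2^2/(4L)$. With $r_i=r(Z_i)$, define
\[
M=M(r)=\sum_{i<j}A_{ij}r_ir_j,\qquad U=\sum_{i<j}A_{ij}(r_i-r_j)^2 .
\]
Let $\mu=2$ for the nearest-neighbor graph and $\mu=1$ otherwise, so that $A_{ij}\le\mu$.

\subsection{The geometry of the graphs}

Interpoint distances are almost surely distinct. Recall that two points are adjacent in the tree if and only if they are not linked by a path through sample points with all steps strictly shorter than their distance. In particular, the tree joins each point to its nearest neighbor. The next lemma is a variant of Stone's cone argument \cite{Stone}.

\begin{lem}\label{lem:geo}
With $C$ depending only on $d$, the following hold.
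\begin{enumerate}
\item[(i)] $K\le\sum_jA_{ij}\le CK$ for all $i$.
\item[(ii)] At most $CK^2$ edges longer than $\ell$ have an endpoint in a given cube of side $\ell$.
\item[(iii)] For the nearest-neighbor graph and the tree, moving one point changes at most $CK$ edges.
\end{enumerate}
\end{lem}

\begin{proof}
Split the cube into $C$ cells of diameter at most $\ell/10$, and the unit sphere into $C$ caps of diameter at most $1/10$. Consider distinct edges $\{x,y\}$ and $\{x',y'\}$ with $\ell<|x-y|\le|x'-y'|$. Suppose $x,x'$ lie in one cell and the directions of $y-x$ and $y'-x'$ lie in one cap. Then
\begin{equation}\label{cone}
|y-y'|\le|x'-y'|-\tfrac45|x-y| .
\end{equation}
This is impossible in the matching, since $\{x,x'\},\{y,y'\}$ would be shorter. It is impossible in the tree because of the path $x',x,y,y'$.

In the nearest-neighbor graph, the long edges pointing into a cell from one cap have at most $K$ distinct sources. Otherwise, by \eqref{cone}, the source of the longest one would have $K$ points closer than its target. Long edges start in a cell only if it holds at most $K$ points. Each source has $K$ edges, which proves (ii). The same argument, with the cell reduced to a single point, gives the upper bound in (i), and the lower bound is clear.

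Deleting a point from the nearest-neighbor graph or the tree removes only its own edges, and creates at most as many. This gives (iii).
\end{proof}

By (i), the matrix $A$ has operator norm at most $CK$, and $\varsigma^2\asymp NK$.

\begin{lem}\label{lem:count}
Let $0<p<d$, and let $B\subset[0,1]^d$ be covered by $J$ cubes of side $w$. Summing over the edges $e$ with an endpoint in $B$, and writing $|e|$ for length,
\[
\E\sum_e\Big(1\wedge\frac{|e|}w\Big)^p\le CNK\Big(\int_Bh\Big)^{1-p/d}(Jt)^{p/d}.
\]
The same holds if the $Z_i$ are IID from $h$.
\end{lem}

\begin{proof}
Let $n_B$ be the number of points in $B$. By Lemma~\ref{lem:geo}, for $0<z\le1$ at most $C(Kn_B\wedge K^2Jz^{-d})$ of these edges are longer than $zw$. Integrating against $pz^{p-1}dz$ bounds the sum by $C(Kn_B)^{1-p/d}(K^2J)^{p/d}$. Now apply Jensen's inequality, with $\E n_B=N\int_Bh$.
\end{proof}

\subsection{The labels}

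Let $\P^*$ be the law under which the $Z_i$ are IID from $h$ and, given $Z=(Z_i)$, the labels are independent with means $r_i$. The actual law is $\P=\P^*(\,\cdot\mid\sum_i\sigma_i=0)$. We generate the labels under $\P^*$ in two steps. First let $\zeta_i=\operatorname{sign}(r_i)$ with probability $|r_i|$, and $\zeta_i=0$ otherwise. Then let $\sigma_i=\zeta_i$ if $\zeta_i\ne0$, and let $\sigma_i$ be a fair sign if $\zeta_i=0$.

\begin{lem}\label{lem:transfer}
Every event $B$ satisfies $\P(B)\le C\sqrt N\,\P^*(B)$. Suppose $D\le1/2$ and $B$ depends only on $Z$, $\zeta$ and $(\sigma_i)_{i\in I}$, for a fixed set $I$ with $|I|\le3N/4$. Then $\P(B)\le C\P^*(B)+Ce^{-cN}$.
\end{lem}

\begin{proof}
Under $\P^*$ the labels are marginally IID fair signs, so $\P^*(\sum\sigma_i=0)\ge c/\sqrt N$. This gives the first claim. If $D\le1/2$, then $\P^*(\zeta_i=0)\ge1-\sqrt D>1/4$. So, except with probability $e^{-cN}$, at least $N/20$ indices outside $I$ have $\zeta_i=0$. Given $Z$, $\zeta$ and $(\sigma_i)_{i\in I}$, their labels are independent fair signs, and the conditional probability that $\sum\sigma_i=0$ is at most $C/\sqrt N$.
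\end{proof}

We will use two elementary bounds. If, given $Z$, the variables $a_i$ are independent with means $r_i$ and variances $v_i\le1$, then expanding around the means gives
\begin{equation}\label{var}
\E\Big[\Big(\sum_{i<j}A_{ij}(a_ia_j-r_ir_j)\Big)^2+\sum_i\Big(\sum_jA_{ij}a_j\Big)^2\,\Big|\,Z\Big]\le CK\sum_iv_i+CK^2\sum_ir_i^2 .
\end{equation}
This also holds for any subgraph determined by $Z$. Next, with $\|r\|_h^2=\int r^2h$, the bound on the operator norm gives
\begin{equation}\label{perturb}
\E^*|M(r+r')-M(r)|\le CNK\big(\|r\|_h\|r'\|_h+\|r'\|_h^2\big).
\end{equation}

\begin{lem}\label{lem:power}
\begin{enumerate}
\item[(a)] If $D\sqrt{NK}\to\infty$ and $\E U=o(NKD)$, the power tends to $1$.
\item[(b)] Suppose $\Delta\to0$, $\Delta\sqrt{NK}\to\infty$, $D=O(\Delta)$ and $\P^*(M\le-cNK\Delta)\to1$. Then the power tends to $0$.
\end{enumerate}
\end{lem}

\begin{proof}
Under a random permutation of the labels, $\E\sigma_1\sigma_2=-1/(N-1)$ and $\E\sigma_1\sigma_2\sigma_3\sigma_4=3/((N-1)(N-3))$. So $T$ has second moment at most $\varsigma^2+CK^2\le CNK$. By Chebyshev's inequality, for some $C$ depending on $\alpha$, the test rejects if $T>C\sqrt{NK}$ and accepts if $T<-C\sqrt{NK}$.

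Suppose $D\le1/2$. Split the indices into three nearly equal blocks, and split $T-M$ into six sums according to the blocks containing the two endpoints. Each sum involves at most $3N/4$ labels. By \eqref{var} and Lemma~\ref{lem:transfer},
\begin{equation}\label{fluct}
T-M=O_\P\big(\sqrt{NK}+K\sqrt{ND}\big).
\end{equation}
In (b), this is $o_\P(NK\Delta)$, and the assumption on $M$ transfers to $\P$. This proves (b).

In (a), we have $T-M=o_\P(NKD)$. For $D\le1/2$ this follows from \eqref{fluct}. For $D>1/2$, \eqref{var} and the first part of Lemma~\ref{lem:transfer} give $\P(|T-M|>\eta NK)\le C\eta^{-2}N^{-1/2}$ for every $\eta>0$. Moreover,
\begin{equation}\label{energy}
2M=\sum_i\Big(\sum_jA_{ij}\Big)r_i^2-U\ge K\sum_ir_i^2-U .
\end{equation}
The sum $\sum r_i^2$ has mean $ND\to\infty$ and variance at most $ND$. So $T\ge NKD/4$ with probability tending to one.
\end{proof}

\begin{lem}\label{lem:clt}
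The permutation law of $T/\varsigma$ converges to $\cN(0,1)$, uniformly in $Z$. If $KD\to0$, then $(T-M)/\varsigma$ converges in law to $\cN(0,1)$ under $\P$.
\end{lem}

\begin{proof}
Fix a sequence of graphs and of index sets $V$ with $|V|=N-o(N)$. Let $(\sigma_i)_{i\in V}$ be uniform among the sign vectors with a prescribed sum, at most $\sqrt N$ in absolute value. We claim that
\begin{equation}\label{cltV}
\varsigma^{-1}\sum_{i<j,\ i,j\in V}A_{ij}\sigma_i\sigma_j\ \to\ \cN(0,1).
\end{equation}
By a theorem of de Jong \cite{deJong}, a standardized quadratic form in independent fair signs, with zero diagonal, is asymptotically normal if the operator norm of its matrix is negligible compared with the Frobenius norm. Here $K=o(\sqrt{NK})$, and restricting to $V$ changes $\varsigma^2$ by $o(NK)$. So \eqref{cltV} holds for independent fair signs $\xi_i$.

Obtain $\sigma$ from $\xi$ by flipping the required number of entries, chosen uniformly among those with the sign that is in excess. The pairs $(\xi_i,\sigma_i)$ are exchangeable. Put $\phi_{ij}=\xi_i\xi_j-\sigma_i\sigma_j$. Then
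\[
\E\phi_{12}^2=O(N^{-1/2}),\qquad \E\phi_{12}\phi_{13}=O(N^{-1}),\qquad \E\phi_{12}\phi_{34}=O(N^{-2}).
\]
The first bound holds because $O(\sqrt N)$ entries are flipped on average. For the other two, expand the product and sum each term over distinct indices. By inclusion--exclusion, this gives a bounded number of products of single sums. Each product is $O(N^2)$ in mean, since $\sum\xi_i$ and $\sum\sigma_i$ are $O(\sqrt N)$ in $L^4$, and a sum involving two or more signs per index is at most $N$. It follows that $\E(\sum A_{ij}\phi_{ij})^2=O(K\sqrt N+K^2)=o(NK)$. This proves \eqref{cltV}, and with it the first assertion.

For the second, take $V=\{i:\zeta_i=0\}$ and $c_i=\sum_jA_{ij}\zeta_j$, so that
\[
T-M=\sum_{i<j,\ i,j\in V}A_{ij}\sigma_i\sigma_j+\sum_{i\in V}c_i\sigma_i+\sum_{i<j}A_{ij}(\zeta_i\zeta_j-r_ir_j).
\]
Apply \eqref{var} to $\zeta$, for which $v_i\le|r_i|$. The right side has mean at most $CNK(\sqrt D+KD)=o(NK)$. So, in $\P^*$-probability, the last sum is $o(\sqrt{NK})$ and $\sum c_i^2=o(NK)$. Also $N-|V|=o(N)$ and $\sum\zeta_i=o(\sqrt N)$, because the $\zeta_i$ are IID with mean $0$ and variance at most $\sqrt D$. All four statements transfer to $\P$.

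Under $\P$, given $(Z,\zeta)$, the labels in $V$ are uniform with sum $-\sum\zeta_i$. So \eqref{cltV} applies to the first sum. The second has conditional second moment at most $C\sum c_i^2$, since $\E\sigma_i\sigma_j=O(1/N)$ for $i\ne j$.
\end{proof}

\begin{cor}\label{cor:floor}
If $\eps_N=o((NK)^{-1/4})$, then $\limsup\pi_N(\eps_N;\cF_s(L,b))\le\alpha$ for all three tests.
\end{cor}

\begin{proof}
Take $h=1$ and $r(x)=\eps_N(2x_1-1)$. Then $\|f-g\|_2\ge\eps_N$, $KD\to0$, and $\E|M|\le CNKD=o(\sqrt{NK})$. By Lemma~\ref{lem:clt}, the power tends to $\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

We have $D/\lambda\to\infty$, and $\lambda\ge t^{1/2}\ge(NK)^{-1/2}$ because $s\le2\le d$. By Lemma~\ref{lem:power}(a), it suffices to prove the following.

\begin{lem}\label{lem:U}
If $d\ge2$, $s\le2$ and $f,g\in\cF_s(L)$, then $\E U\le CNK\lambda$, and likewise under $\P^*$.
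\end{lem}

\begin{proof}
Let $h(x),h(x')>0$ and $\ell=|x-x'|$. Then
\[
|r(x')-r(x)|=\frac{|f(x')g(x)-f(x)g(x')|}{2h(x)h(x')}\le\frac{|f(x')-f(x)|\vee|g(x')-g(x)|}{h(x)} .
\]
For $s\le1$ this is at most $L\ell^s/h(x)$. For $1<s\le2$, let $\partial(x)$ be the distance from $x$ to the boundary of the cube, and put $\beta=h+\partial$. Move from $x$ a distance $\varrho=\partial(x)\wedge h(x)^{1/s}$ against the gradient of $f$. Since $f\ge0$, we get $\varrho|\nabla f(x)|\le f(x)+C\varrho^s\le Ch(x)$. Together with $|\nabla f|\le C$, this gives $|\nabla f|/h\le C(h^{-1/s}+\beta^{-1})$, and similarly for $g$.

Fix $p\in(sd/(s+d),s)$ and $p'\in(2d/(d+1),2)$. By Taylor's formula and $|r|\le1$, in both cases
\begin{equation}\label{rmod}
(r(x')-r(x))^2\le C\Big(1\wedge\frac{\ell}{h(x)^{1/s}}\Big)^p+C\Big(1\wedge\frac\ell{\beta(x)}\Big)^{p'} .
\end{equation}

Sum the first term over the edges. Those with $h(x)\le\lambda$ contribute at most $CNK\lambda$ in mean. For $a=2^j\lambda\le L$, $j\ge0$, apply Lemma~\ref{lem:count} to $B=\{a<h\le2a\}$, with $w=a^{1/s}$ and $J\le Ca^{-d/s}$. The contribution is at most
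\[
CNK\,a^{1-p/d-p/s}t^{p/d}=CNK\lambda\,2^{j(1-p/d-p/s)},
\]
which is summable in $j$ by the choice of $p$.

For the second term, let $a_0=t^{1/(d+1)}$. The set $\{\beta\le2a\}$ has $h$-mass at most $Ca^2$ and is covered by $Ca^{1-d}$ cubes of side $a$. So $\{\beta\le a_0\}$ contributes at most $CNKa_0^2$, and $\{a<\beta\le2a\}$ with $a=2^ja_0$ contributes at most
\[
CNK\,a^{2-p'/d-p'}t^{p'/d}=CNKa_0^2\,2^{j(2-p'/d-p')} .
\]
This is summable by the choice of $p'$. Finally $a_0^2\le\lambda$, since $s/(s+d)\le2/(d+2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:gadget}

Fix a smooth density $h_0$ on the cube supported in $\{x_1\ge2/3\}$, and choose $L_0$ so that $h_0\in\cF_s(L_0/2)$. We call the support of $h_0$ the \emph{bulk}. We fill $\Omega=[0,1/2]^d$ with small copies of one configuration, called \emph{gadgets}.

\subsubsection*{The densities}
A gadget consists of disjoint balls: three equal and equally spaced \emph{islands} $I_1,I_2,I_3$, and one or two \emph{anchors}. Its shape is specified below. We shrink it by a constant factor $\eta\le1/100$ and place copies at centers $z_l$, $l\in\mathbb Z^d$, with $|z_l-l|\le1/10$. We then scale the whole array by $w=(C_1t)^{1/(s+d)}$ and keep the $J\asymp w^{-d}$ gadgets inside $\Omega$. Note that $J\to\infty$, $Jt\asymp\lambda$ and $JK^2\asymp NK\lambda$.

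In each gadget, $h$ gives masses $\nu t/4$, $\nu t/2$, $\nu t/4$ to the islands and $2t$ to each anchor, where $\nu$ is a small constant. Each mass is spread over its ball by a fixed smooth radial bump. The remaining mass, $1-O(\lambda)$, is spread according to $h_0$. Given a sign $\xi_l$ for each gadget, let $r^0=\xi_l$ on its islands $I_1\cup I_3$, let $r^0=-\xi_l$ on its island $I_2$, and let $r^0=0$ off the islands. Finally, put
\begin{equation}\label{reps}
r^\eps(x)=r^0(x)+C_2\,\eps\Big(x_1-\int x_1h_0\Big)\IND{x\in\text{bulk}}.
\end{equation}
Then $\int r^\eps h=0$, and $\|f-g\|_2\ge\eps$ if the constant $C_2$ is large.

On $\Omega$, the derivatives of $f$ and $g$ of order $j\le q+1$ are bounded by $Ctw^{-d-j}=(C/C_1)w^{s-j}$, where $C$ does not depend on $C_1$. We choose $C_1$ last, and large. Then $f,g\in\cF_s(L_0)$ for small $\eps$ and large $N$.

\begin{lem}\label{lem:gadget}
For each of the three graphs, the gadgets and signs can be chosen so that
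\[
\P^*\big(M(r^0)\le-cNK\lambda\big)\to1 .
\]
\end{lem}

This lemma implies Theorem~\ref{thm:main}(b). If $\lambda\sqrt{NK}$ is bounded, use Corollary~\ref{cor:floor}. If $\lambda\sqrt{NK}\to\infty$, then $\eps_N^2=o(\lambda)$. By \eqref{perturb}, Lemma~\ref{lem:power}(b) then applies to $r^{\eps_N}$ with $\Delta=\lambda$. The rest of this subsection proves Lemma~\ref{lem:gadget}.

\subsubsection*{What is required of a gadget}
Let $n_1,n_2,n_3$ be the numbers of points in the islands of a gadget, and let $n$ be their sum. Call a pair of its island points \emph{outer} if one is in $I_1$ and the other in $I_3$. Call the gadget \emph{anchored} if its anchor holds at least $K$ points (nearest-neighbor graph and tree), or if each of its two anchors holds exactly one point (matching). We will arrange that, whenever $n\le K+1$:
\begin{enumerate}
\item[(G1)] every pair of island points that is not outer has $A_{ij}=\mu$;
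\item[(G2)] if the gadget is anchored, every outer pair has $A_{ij}=0$.
\end{enumerate}
For the matching, we allow these to fail in a fraction of the gadgets that is at most a small constant of our choice.

Assume this for now. Let $W_l$ be the part of $M(r^0)$ that comes from pairs within gadget $l$. Outer pairs have $r_ir_j=1$, so (G1) and (G2) imply $W_l\le\mu V_l$, where
\[
V_l=\frac{(n_1-n_2+n_3)^2-n}2-n_1n_3\IND{\text{anchored}}+3\binom n2\IND{n\ge K+2}.
\]
Indeed, the first term is the sum of $r_ir_j$ over all pairs of island points, and the last term makes the inequality trivial when $n\ge K+2$. In an exceptional gadget of the matching, we still have $W_l\le V_l+2$.

The gadgets have total mass $O(\lambda)$. By the Poisson approximation to the binomial, the counts in all their balls are jointly within total variation distance $O(\lambda)$ of independent Poisson variables. For Poisson counts, the first term of $V_l$ has mean zero, and a gadget is anchored with probability at least $4e^{-4}$. By Markov's inequality,
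\[
\E\Big[\binom n2\IND{n\ge K+2}\Big]=\frac{(\nu K)^2}2\,\P(n\ge K)\le\frac{\nu^3K^2}2 .
\]
So a small universal $\nu$ gives $\E V_l\le-c_0K^2$, with $c_0$ universal. Also $\E V_l^2\le CK^4$. By Chebyshev's inequality, if the exceptional fraction is at most $c_0/8$, then $\sum_lW_l\le-c_0JK^2/2$ with probability tending to one.

The rest of $M(r^0)$ has the form $\sum\xi_l\xi_{l'}W_{ll'}$, summed over unordered pairs of distinct gadgets. Neither $W_l$, nor $W_{ll'}$, nor the law of $Z$ under $\P^*$ depends on the signs. By Lemma~\ref{lem:geo}(i), $\sum_{l'}|W_{ll'}|$ is at most $CK$ times the number of island points in gadget $l$. Averaged over independent fair signs, the second moment of this remainder is therefore at most $CJK^4$. We fix signs for which this bound holds. The remainder is then $o(JK^2)$ in probability, as required. It remains to arrange (G1) and (G2).

\subsubsection*{The gadget for nearest neighbors and the tree}
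Take $z_l=l$. In the plane of the first two coordinates, center the islands at $(-1,0)$, $(0,0)$, $(1,0)$ and one anchor at $(0,3/2)$. All radii are $1/100$.

Two island points that are not an outer pair are within distance $1.02$, while every point outside these islands is at distance at least $1.48$ from both. If $n\le K+1$, each of the two is therefore among the $K$ nearest neighbors of the other. This gives (G1). The points of an outer pair are at distance at least $1.98$, and every anchor point is within $1.83$ of both. This gives (G2) for both graphs.

\subsubsection*{The gadget for the matching}
The matching is not determined locally, so we first discard long edges. Call a gadget exceptional if one of its points has an edge longer than $Rw$. By Lemma~\ref{lem:geo}(ii), the fraction of such gadgets is at most $CR^{-d}$, with $C$ depending only on $d$. Fix $R$ so that this is at most $c_0/8$. For large $N$, the points of any other gadget $l$ are matched to points of gadgets $l'$ with $|z_{l'}-z_l|\le R+1$.

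Choose $z_l-l$ periodic in $l$, with period larger than $2R+4$ in each coordinate, and otherwise generic. Since $d\ge2$, no three centers within distance $R+1$ of a given center are collinear. By periodicity there are finitely many such local configurations. So we may also fix a unit vector $u$ that is parallel to none of the differences $z_{l'}-z_l$ of length at most $R+1$. Use orthonormal coordinates in a plane whose first axis is $u$. Center the two anchors at $(\pm1,0)$ and the islands at
\[
(-\theta^2/3,\theta),\qquad(0,\theta),\qquad(\theta^2/3,\theta).
\]
All radii are $\theta^4$. The constants $\theta$ and $\eta$ are now taken small.

Let $x,x'$ be points of a non-exceptional gadget $l$, matched to $y,y'$ respectively and not to each other. Optimality requires
\begin{equation}\label{swap}
|x-y|+|x'-y'|-|y-y'|\le|x-x'| .
\end{equation}
First, $y$ and $y'$ cannot both lie outside gadget $l$. If they lay in gadgets $l'$ and $l''$, possibly equal, then in units of $w$ the left side would be $|z_l-z_{l'}|+|z_l-z_{l''}|-|z_{l'}-z_{l''}|+O(\eta)$. This is bounded away from zero, whereas the right side is $O(\eta)$.

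Now suppose $x,x'$ are the only island points of the gadget, so that one of the partners, say $y$, is in an anchor. Work in the coordinates of the gadget, where $|x-x'|\le\theta^2$. There are three cases.
\begin{itemize}
\item If $y'$ is in another gadget $l'$, then as $\theta,\eta\to0$ the left side of \eqref{swap} tends to $1\pm\langle u,z_{l'}-z_l\rangle/|z_{l'}-z_l|>0$. So \eqref{swap} fails.
\item If $y'$ is in the same anchor as $y$, the left side tends to $2$, and \eqref{swap} fails.
\item Suppose $y'$ is in the other anchor. Let $\gamma\in\{0,\theta^2/3,2\theta^2/3\}$ be the distance between the centers of the islands of $x$ and $x'$. The left side is $\theta^2\pm\gamma+O(\theta^4)$, with the minus sign when the left point goes to the left anchor. The right side is $\gamma+O(\theta^4)$. So \eqref{swap} fails unless the pair is outer.
\end{itemize}
This proves (G1). For (G2), the gadget holds exactly four points: $x\in I_1$, $x'\in I_3$, and $y,y'$ in the left and right anchors. Suppose $x$ is matched to $x'$. The points $y,y'$ cannot both be matched outside the gadget, so they are matched to each other. But
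\[
|x-y|+|x'-y'|-|y-y'|=\theta^2/3+O(\theta^4)<|x-x'|,
\]
which contradicts optimality. This completes the proof of Lemma~\ref{lem:gadget}.

\subsection{Proof of Proposition~\ref{prp:two}}

Use the construction \eqref{reps}. The graph's law under $\P^*$ does not depend on $\eps$, so $\E^*M(r^\eps)$ is a quadratic polynomial in $\eps$. Since $|M(r^0)|$ is at most $C$ times the number of island points, $M(r^0)/(N\lambda)$ is bounded in $L^2$. Lemma~\ref{lem:gadget} then gives $\E^*M(r^0)\le-cN\lambda$. By \eqref{perturb}, the mean stays negative for $\eps\le c\sqrt\lambda$. By \eqref{energy} and Lemma~\ref{lem:U}, it is positive at $\eps=C\sqrt\lambda$ if $C$ is large. So we can choose $\eps\asymp\sqrt\lambda$ with $\E^*M(r^\eps)=0$.

Next we show that $\Var^*M=o(N)$. Replace $Z_1$ by an independent copy. By Lemma~\ref{lem:geo}(iii), $M$ changes by at most $C$. With probability tending to one, both versions of $Z_1$ are in the bulk, and each cell of a fixed fine grid on $\Omega$ holds more than $K$ points. The bulk is at distance at least $1/6$ from $\Omega$, so on this event the edges within $\Omega$ are determined by the points in $\Omega$. Every changed edge then has an endpoint in the bulk, and $M$ changes by $O(\eps)$. The Efron--Stein inequality gives the claim.

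Thus $M/\varsigma\to0$ in probability under $\P^*$, and under $\P$ by Lemma~\ref{lem:transfer}. Since $KD=O(\lambda)\to0$, Lemma~\ref{lem:clt} concludes the proof.

\subsection{Proof of Theorem~\ref{thm:pos}}

\subsubsection*{Part (a)}
Here $r$ lies in an $s$-H\"older ball of radius $C$, and $D\asymp\int r^2$. Choose $w\asymp D^{1/(2s)}$ with $1/w$ an integer. By assumption, $t/w^d\to0$ and $D\sqrt{NK}\to\infty$. Partition $[0,1]^d$ into cubes $Q$ of side $w$. Let $Q^+$ be the union of $Q$ and its neighbors, and put
\[
a_Q=w^{-d}\int_{Q^+}r^2+w^{2s},\qquad\text{so that}\qquad\sum_Qa_Q\le Cw^{-d}D .
\]
As in the analysis of the chi-squared test in \cite{Ingster,APS}, we compare $r$ on $Q^+$ with its Taylor polynomial and use the equivalence of norms on polynomials of bounded degree. This gives $\sup_{Q^+}r^2\le Ca_Q$ and, if $s>1$, also $w^2\sup_{Q^+}|\nabla r|^2\le Ca_Q$. With $p=s\wedge1$, we therefore have, for every $s$,
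\[
(r(x)-r(x'))^2\le Ca_Q\,(|x-x'|/w)^p\qquad\text{if }x\in Q,\ |x-x'|\le w .
\]
By Lemma~\ref{lem:count} with $B=Q$, the edges of length at most $w$ contribute at most $CNKD(t/w^d)^{p/d}$ to $\E U$. For the longer edges, use $(r_i-r_j)^2\le2r_i^2+2r_j^2$ and Lemma~\ref{lem:geo}(ii). They contribute at most $CK^2\sum_Qa_Q\le CNKD\,t/w^d$. So $\E U=o(NKD)$, and Lemma~\ref{lem:power}(a) applies.

\subsubsection*{Part (b)}
By Corollary~\ref{cor:floor}, it remains to treat the nearest-neighbor graph and the tree when $d\ge3$ and $\Delta:=t^{2s/d}$ satisfies $\Delta\sqrt{NK}\to\infty$. Take $h=1$. Define an even function $e_N$ on $\mathbb R^d$ by requiring, for all bounded $F$,
\[
\E^*\sum_{i\ne j}A_{ij}F\big(t^{-1/d}(Z_i-Z_j)\big)=\mu NK\int Fe_N .
\]
Then $0\le e_N\le1$ and $\int e_N\le2$. By Lemma~\ref{lem:geo}(ii), $\int_{|z|>R}e_N\le C(R^{-d}+t)$. We have $A_{ij}=\mu$ if each of the balls of radius $|Z_i-Z_j|$ around $Z_i$ and $Z_j$ holds fewer than $K$ other points. So Markov's inequality gives $e_N(z)\ge1-C|z|^d-o(1)$, locally uniformly. Along a subsequence, $e_N(z)\,dz$ thus converges weakly to $e(z)\,dz$, where
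\[
1-C|z|^d\le e(z)\le1,
\]
and the Fourier transforms converge locally uniformly.

We claim that $\hat e(\omega)<0$ for some $\omega$. Suppose not. A bounded integrable function with nonnegative Fourier transform has an integrable transform. So $e$ agrees almost everywhere with the characteristic function of an absolutely continuous law. Since $d\ge3$, we have $1-e(z)=o(|z|^2)$. This forces that law to have second moment zero, a contradiction.

Choose $\omega_N\in2\pi\mathbb Z^d$ with $t^{1/d}\omega_N\to\omega$, and let $a=c\,t^{s/d}$ with $c$ small. Each of the functions $r=a\cos\langle\omega_N,\cdot\rangle$ and $r=a\sin\langle\omega_N,\cdot\rangle$ defines densities in $\cF_s(L,b)$ at distance $\sqrt2a$. The two values of $\E^*M$ add up to $\frac\mu2a^2NK\,\hat e_N(t^{1/d}\omega_N)$, so one of them is at most $-cNK\Delta$. By Lemma~\ref{lem:geo}(iii) and the Efron--Stein inequality, $\Var^*M\le CNK^2\Delta^2$. Lemma~\ref{lem:power}(b) now shows that the power tends to zero.

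\subsection{Proof of Theorem~\ref{thm:poly}}

We use a density that rises steeply from the face $x_1=0$. Points close to that face then find their neighbors further inside, where $r$ has the opposite sign. The constants $a\in(0,1)$, $k\ge6$ (an integer) and $d_0>k+2$ will be chosen in that order.

Let $\kappa_d$ be the volume of the ball of radius $\sqrt d$. Define $\delta\to0$ by $(k+1)\kappa_d\delta^{k+d}=t$, and call $y=x_1/\delta$ the \emph{height} of $x$. Put
\[
h(x)=c_\delta(\delta^k+x_1^k),\qquad r^0(x)=\frac{y-a}{2(1+y^k)},\qquad\Delta=\delta^{k+1},
\]
where $c_\delta\to k+1$ normalizes $h$. Then $|r^0|\le1/2$ and $\|r^0\|_h^2\asymp\Delta$. We will prove that, for $d\ge d_0$,
\begin{equation}\label{goal}
\limsup\frac{\E^*M(r^0)}{NK\Delta}<0 .
\end{equation}

This suffices. Let $\eps=\delta^{k/2+1}$ and $r=r^0+\eps x_1-\beta$, where the constant $\beta$ makes $\int rh=0$. Since $r^0h=c_\delta\delta^{k-1}(x_1-a\delta)/2=o(\eps)$ uniformly, we have $\beta=O(\eps)$ and
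\[
\|f-g\|_2\asymp\eps\asymp t^{(k/2+1)/(k+d)},
\]
which exceeds $t^{k/d}$ for large $N$. The densities are polynomials in $x_1$ of degree at most $k+1$, with coefficients bounded in terms of $k$. This gives $L_1$. By the Efron--Stein inequality, $\Var^*M(r^0)\le CNK^2$, and $N\Delta^2\to\infty$ because $d>k+2$. Also $\eps^2=o(\Delta)$. So \eqref{goal}, \eqref{perturb} and Lemma~\ref{lem:power}(b) show that the power tends to zero.

\subsubsection*{Step 1: the probability of an edge}
Magnify space by $1/\delta$. The sample then has intensity $(1+o(1))K(1+y^k)/\kappa_d$. Let $W$ and $W'$ be the first coordinates of uniform points in the ball and on the sphere of radius $\sqrt d$. Define
\[
\Psi_\varrho(y)=\E\big[(1+(y+\varrho W)^k)\IND{y+\varrho W>0}\big].
\]
This is increasing in $y$, and at least $(1+y^k)/2$ for $y>0$. Away from the other faces of the cube, a ball of radius $\varrho\sqrt d$ centered at height $y$ holds $(1+o(1))Kv\Psi_\varrho(y)$ points on average, where $v=\varrho^d$.

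Condition on two sample points at heights $0<y<y'$ and at magnified distance $\varrho\sqrt d$. The last $d-1$ original coordinates of the first point are held fixed in $(0,1)^{d-1}$. Let $e_N$ now denote the expected number of edges between the two points. We claim that, with universal constants $c_*,C_*$,
\begin{equation}\label{edge}
(1-v\Psi_\varrho(y))_+\le\liminf e_N\le\limsup e_N\le C_*\sum_{j\ge0}\exp\big(-c_*v\Psi_\varrho(y+j\varrho)\big).
\end{equation}
There is an edge if the ball of radius $\varrho\sqrt d$ around the first point holds fewer than $K$ other points. So the lower bound is Markov's inequality. For the nearest-neighbor graph, Chernoff's bound shows that each of the two possible edges has limiting probability at most $1\wedge e^{K(1-v\Psi_\varrho(y)/2)}\le e^{1-v\Psi_\varrho(y)/2}$.

For the tree, the other points converge to a Poisson process, in total variation on bounded windows. From each of the two points grow a chain. From a point at height $\tilde y$, move to the lowest Poisson point at distance less than $\varrho\sqrt d$ whose height exceeds $\tilde y+\varrho$. This rule reveals nothing about the process above the current point of the chain. The expected number of candidates is
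\[
v\,\E\big[(1+(\tilde y+\varrho W)^k)\IND{W>1}\big]\ge\P(W>1)\,v\Psi_\varrho(\tilde y),
\]
because increasing functions of $W$ are positively correlated. Also $\inf_{d\ge2}\P(W>1)>0$. So the probability that either chain ever stops is at most the right side of \eqref{edge}.

If both chains make $n$ steps, they end in a box of side $O(n)$ lying above height $n\varrho$. Divide this box into cells of a fixed size, with diameter less than $\varrho\sqrt d/2$. All cells are occupied with probability tending to one as $n\to\infty$. In that case the two points are linked by steps shorter than their distance, and are not adjacent in the tree. Letting $N\to\infty$ and then $n\to\infty$ proves \eqref{edge}.

\subsubsection*{Step 2: the limit $N\to\infty$}
Integrate over the two points, using polar coordinates for the higher one, so that $y'=y+\varrho W'$ with $\varrho=v^{1/d}$. This gives
\[
\frac{\E^*M(r^0)}{NK\Delta}=\frac{k+1+o(1)}4\int_0^\infty\!\!\int_0^\infty\E\big[(y-a)(y'-a)\IND{W'>0}\,e_N\big]\,dv\,dy .
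\]
The expectation averages over the direction and over the last $d-1$ coordinates of the lower point, and $e_N=0$ if the higher point is outside the cube.

To the negative part of the integrand we apply Fatou's lemma and \eqref{edge}. We truncate the positive part, with constants that may depend on $k$ and $d$. By Lemma~\ref{lem:geo}(i), edges with both heights above $H\ge1$ contribute at most $CNK\Delta\int_H^\infty y^{2-k}dy$ to $\E^*M(r^0)$. By Lemma~\ref{lem:geo}(ii), for $R\ge H$, edges with one height at most $H$ and magnified length above $R$ contribute at most $CK^2(R\delta)^{1-d}\le CNK\Delta R^{1-d}$. On the remaining range the integrand is bounded, and the reverse Fatou lemma applies. Letting $R\to\infty$ and then $H\to\infty$, we find that the left side of \eqref{goal} is at most $\frac{k+1}4(C_*S_d^+-S_d^-)$, where
\begin{align*}
S_d^-&=\int_0^a\!\!\int_0^\infty(a-y)\,\E(y'-a)_+\,(1-v\Psi_\varrho(y))_+\,dv\,dy,\\
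S_d^+&=\int_0^\infty\!\!\int_0^\infty\E\big[((y-a)(y'-a))_+\IND{W'>0}\big]\sum_{j\ge0}e^{-c_*v\Psi_\varrho(y+j\varrho)}\,dv\,dy .
\end{align*}
These quantities do not depend on $K$ or on the graph.

\subsubsection*{Step 3: the limit $d\to\infty$}
For fixed $v$, we have $\varrho\to1$, and $W,W'$ converge with all their moments to a standard normal variable $G$. So $\Psi_\varrho(y+j\varrho)\to\Psi(y+j)$, where
\[
\Psi(y)=\E\big[(1+(y+G)^k)\IND{y+G>0}\big].
\]
For $d\ge k$ we have $\varrho^k\ge v\wedge1$ and $\varrho\le1+v$. Using $\Psi_\varrho(y+j\varrho)\ge(1+y^k+j^k\varrho^k)/2$, we bound the integrand of $S_d^+$ by
\[
C(1+y)^2(1+v)(1+v^{-2/k})\,e^{-c_*v(1+y^k)/2},
\]
with $C$ independent of $d$. The integral of this bound over $v$ is $O((1+y)^{4-k})$, which is integrable in $y$. Dominated convergence gives $S_d^\pm\to S^\pm$, where
\begin{align*}
S^-&=\frac12\int_0^a(a-y)\,\E(y+G-a)_+\,\frac{dy}{\Psi(y)},\\
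S^+&=\frac1{c_*}\int_0^\infty\E\big[((y-a)(y+G-a))_+\IND{G>0}\big]\sum_{j\ge0}\frac{dy}{\Psi(y+j)} .
\end{align*}

\subsubsection*{Step 4: the choice of $a$ and $k$}
Let $I_k=\int_0^\infty dy/\Psi(y)$. We show that the weight $1/\Psi$ concentrates at zero, in the sense that
\begin{equation}\label{conc}
\int_0^\infty\frac{y^3\,dy}{\Psi(y)}=o(I_k)\qquad\text{as }k\to\infty .
\end{equation}
Put $\psi(y)=\E(y+G)_+^k$, so that $\psi\le\Psi\le2\psi$ on $[0,\infty)$. Let $\tau=\psi'(0)/(k\psi(0))=\E G_+^{k-1}/\E G_+^k$. The Cauchy--Schwarz inequality and the identity $\E G_+^{k+1}=k\,\E G_+^{k-1}$ give $\tau\ge k^{-1/2}$. The function $\psi^{1/k}$ is convex by Minkowski's inequality. The function $\psi$ is log-concave, being a convolution of log-concave functions. Hence
\[
(1+\tau y)^k\le\psi(y)/\psi(0)\le e^{k\tau y}.
\]
The ratio of the integral in \eqref{conc} to $I_k$ is therefore $O((k\tau)^{-3})=O(k^{-3/2})$, which proves \eqref{conc}.

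The terms $j\ge1$ of $S^+$ add up to at most $C\int_1^\infty y^3dy/\Psi(y)=o(I_k)$, with $C$ universal. The term $j=0$, like $S^-$, is the integral against $dy/\Psi(y)$ of a continuous function of at most quadratic growth that does not depend on $k$. So, as $k\to\infty$,
\[
\frac{S^-}{I_k}\to\frac a2\,\E(G-a)_+,\qquad
\frac{S^+}{I_k}\to\frac a{c_*}\,\E\big[(a-G)_+\IND{G>0}\big]\le\frac{a^3}{c_*}.
\]
Choose $a$ so small that $C_*a^3/c_*<\frac a2\E(G-a)_+$. Then choose $k$ so large that $C_*S^+<S^-$. Finally choose $d_0>k+2$ so that $C_*S_d^+<S_d^-$ for all $d\ge d_0$. This proves \eqref{goal}, and the theorem.

\begin{thebibliography}{99}
\small

\bibitem{AP} E.~Arias-Castro and B.~Pelletier. On the consistency of the crossmatch test. \emph{J. Statist. Plann. Inference} 171, 2016.

\bibitem{APS} E.~Arias-Castro, B.~Pelletier, and V.~Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.} 30, 2018. arXiv:1607.08156.

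\bibitem{B19} B.~B. Bhattacharya. A general asymptotic framework for distribution-free graph-based two-sample tests. \emph{J. R. Stat. Soc. B} 81, 2019.

\bibitem{B20} B.~B. Bhattacharya. Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. \emph{Ann. Statist.} 48, 2020.

\bibitem{CF} H.~Chen and J.~H. Friedman. A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} 112, 2017.

\bibitem{deJong} P.~de Jong. A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 1987.

\bibitem{FR} J.~H. Friedman and L.~C. Rafsky. Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Ann. Statist.} 7, 1979.

\bibitem{HJWW} Y.~Han, J.~Jiao, T.~Weissman, and Y.~Wu. Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48, 2020.

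\bibitem{Henze} N.~Henze. A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Ann. Statist.} 16, 1988.

\bibitem{HP} N.~Henze and M.~D. Penrose. On the multivariate runs test. \emph{Ann. Statist.} 27, 1999.

\bibitem{Ingster} Yu.~I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.} 31, 1987.

\bibitem{JGH} J.~Jiao, W.~Gao, and Y.~Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. \emph{NeurIPS}, 2018. arXiv:1711.08824.

\bibitem{Kanekar} R.~R. Kanekar. Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.

\bibitem{KBW} I.~Kim, S.~Balakrishnan, and L.~Wasserman. Minimax optimality of permutation tests. \emph{Ann. Statist.} 50, 2022.

\bibitem{LY} T.~Li and M.~Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.

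\bibitem{Rosenbaum} P.~R. Rosenbaum. An exact distribution-free test comparing two multivariate distributions based on adjacency. \emph{J. R. Stat. Soc. B} 67, 2005.

\bibitem{Schilling} M.~F. Schilling. Multivariate two-sample tests based on nearest neighbors. \emph{J. Amer. Statist. Assoc.} 81, 1986.

\bibitem{Schrab} A.~Schrab, I.~Kim, M.~Albert, B.~Laurent, B.~Guedj, and A.~Gretton. MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.} 24, 2023.

\bibitem{Sekeh} S.~Y. Sekeh, M.~Noshad, K.~R. Moon, and A.~O. Hero. Convergence rates for empirical estimation of binary classification bounds. arXiv:1810.01015.

\bibitem{Stone} C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.

\end{thebibliography}

\end{document}
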